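# From exact to approximate duality for cofinite variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality given by a set-valued operator and a proper, convex, lower semicontinuous perturbation function has a dual, formulated through the conjugate function. Under a regularity condition, ε-solvability passes from the primal to the dual. We determine when duality for exact solutions can replace that condition. We consider problems on a Banach space $X$ with a metrizable perturbation space and a cofinite unperturbed function (for instance, one with bounded domain). In this class, exact duality always yields approximate duality with an arbitrarily small increase of ε if and only if $X$ contains no copy of $c_0$. The increase can always be avoided for operators with values in a suitable dense open set if and only if $X$ has the Radon–Nikodým property, and for all operators if and only if $X$ is reflexive. The main tool is a uniform boundedness principle for the subgradients of coercive convex functions on spaces without $c_0$.

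*MSC:* 49J40, 49N15, 90C46, 46B20, 46B22

*Keywords:* ε-variational inequalities; perturbation theory; duality gap; Brøndsted–Rockafellar theorem; Radon–Nikodým property

## 1. Introduction

Duality for variational inequalities goes back to Mosco [1]. Kum, Kim and Lee [2] treated approximate solutions in finite dimensions, for a convex function composed with a linear mapping. Cioban and Csetnek [3] placed this scheme within perturbation theory. For an operator $F:X\rightrightarrows X^*$, a function $\Phi:X\times Y\to\mathbb R\cup\{+\infty\}$ and $\varepsilon\ge0$, we write the resulting pair as

$$
\begin{array}{ll}
(\mathrm{VI})_\varepsilon & \text{Find }\bar x\in\operatorname{dom}\Phi(\cdot,0)\text{ and }v\in F(\bar x)\text{ such that}\\
&\langle v,x-\bar x\rangle\ge\Phi(\bar x,0)-\Phi(x,0)-\varepsilon\quad\forall x\in X,\\[4pt]
(\mathrm{DVI})_\varepsilon & \text{Find }(\bar x^*,\bar y^*)\in\operatorname{dom}\Phi^*\text{ and }w\in F^{-1}(-\bar x^*)\text{ such that}\\
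&\langle x^*-\bar x^*,w\rangle\le\Phi^*(x^*,y^*)-\Phi^*(\bar x^*,\bar y^*)+\varepsilon\quad\forall(x^*,y^*)\in X^*\times Y^*.
\end{array}
$$

For proper, convex and lower semicontinuous $\Phi$, solvability of the dual implies solvability of the primal. The converse is obtained in [3] from a regularity condition.

The least that such a condition must deliver is *exact duality*: for every $F$, if $(\mathrm{VI})_0$ is solvable, then so is $(\mathrm{DVI})_0$. In the usual particular cases this is the subdifferential chain rule, the sum rule, or the necessity of the Karush–Kuhn–Tucker conditions. We ask how much of the approximate theory follows from this requirement alone.

Most earlier work runs in the opposite direction, from interiority or closedness conditions to subdifferential formulae [4,5]. The absence of a duality gap has been characterized through ε-subdifferentials with $\varepsilon>0$ [6]. Converse results are known for sublinear functions [7], for sets in Euclidean space whose boundary contains no half-strip [8], and when every linear objective with finite optimal value attains it (see [9]). In a nonreflexive space attainment can fail even on a bounded feasible set. Exact duality says nothing directly about such problems, although they are the ones for which ε-solutions are needed.

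We answer the question when $X$ is a Banach space, $Y$ is metrizable and $\Phi(\cdot,0)$ is *cofinite*, meaning that its conjugate is finite everywhere. By Theorem 4.2, each conclusion below holds for all such $\Phi$ with exact duality if and only if $X$ has the property next to it.

| Solvability of $(\mathrm{VI})_\varepsilon$ implies solvability of | Property of $X$ |
|---|---|
| $(\mathrm{DVI})_\eta$, for every $\eta>\varepsilon$ and every $F$ | no copy of $c_0$ |
| $(\mathrm{DVI})_\varepsilon$, for every $F$ with values in a dense open set depending on $\Phi$ | Radon–Nikodým property |
| $(\mathrm{DVI})_\varepsilon$, for every $F$ | reflexivity |

Sufficiency in the last two rows follows quickly from classical attainment theorems. The substantial assertions are sufficiency in the first row and necessity in the second. The first row covers $L^1[0,1]$ and spaces of measures, where the linear perturbations that admit a minimizer may form a meagre set.

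To handle such spaces we prove a covering theorem for the range of a subdifferential (Theorem 3.1). Its closest predecessor is Fonf's theorem [10]: in a space without $c_0$, a James boundary of the dual ball is not an increasing union of a sequence of non-norming sets. See [11,12] for related work. The argument for the unit ball uses the existence of a subgradient of the norm at every point. Here the domain of the function may have empty interior, so the limit point and its subgradient have to be constructed together. We do not know of an earlier result in this generality.

Section 3 contains the covering theorem and Section 4 the duality results. Section 5 gives the examples that prove necessity. In Section 6 we specialize to compositions, sums and inequality constraints.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $Y$ is a real metrizable locally convex space. Topological terms in $X^*$ refer to the norm unless the weak\* topology is named. We write $B(a,r)$ for a closed ball, and $\delta_C$ and $\sigma_C$ for the indicator and support functions of a set $C$.

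For a proper function $\varphi$ with conjugate $\varphi^*$, the ε-subdifferential is given by

$$x^*\in\partial_\varepsilon\varphi(x)\iff\varphi(x)+\varphi^*(x^*)\le\langle x^*,x\rangle+\varepsilon .$$

The range of $\partial\varphi=\partial_0\varphi$ is denoted by $\operatorname{Im}\partial\varphi$. A *subgradient pair* is a pair $(x,x^*)$ with $x^*\in\partial\varphi(x)$.

We use standard convex analysis and Ekeland's principle as in [5]. In particular, if $\varphi$ is proper, convex and lower semicontinuous, then $\varphi^*$ is continuous on the interior of its domain, and the graph of $\partial\varphi$ is norm closed. For such $\varphi$, the Brøndsted–Rockafellar theorem [13] states that if $x^*\in\partial_{ab}\varphi(x)$ with $a,b>0$, then there is a subgradient pair $(u,u^*)$ with

$$\|u-x\|\le a,\qquad\|u^*-x^*\|\le b.$$

Hence $\operatorname{Im}\partial\varphi$ is dense in $\operatorname{dom}\varphi^*$.

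A *slice* of a nonempty bounded set $D$ is a set $\{x\in D:\langle x^*,x\rangle>\sigma_D(x^*)-\alpha\}$ with $\alpha>0$. We need the following facts. RNP stands for the Radon–Nikodým property.

- **(F1)** If $X$ contains no isomorphic copy of $c_0$, every series in $X$ whose finite subsums are bounded converges [14].
- **(F2)** If $X$ has the RNP and $\varphi$ is proper, convex, lower semicontinuous and cofinite, then $\operatorname{Im}\partial\varphi$ is residual. Indeed, $\varphi^*$ is Fréchet differentiable on a residual set [15], and its derivatives there belong to $X$ [16].
- **(F3)** If $X$ fails the RNP, its unit ball contains a nonempty separable closed convex set whose slices have diameters bounded away from zero [17].
- **(F4)** A nonreflexive $X$ has a separable nonreflexive closed subspace, and some functional does not attain its supremum on the unit ball of that subspace [18].

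A *perturbation function* is a proper, convex, lower semicontinuous $\Phi:X\times Y\to\mathbb R\cup\{+\infty\}$ such that $\varphi:=\Phi(\cdot,0)$ is proper. Put

$$k(x^*)=\inf_{y^*\in Y^*}\Phi^*(x^*,y^*).$$

The function $k$ is convex and $k\ge\varphi^*$. For $x^*\in\operatorname{dom}\varphi^*$, the quantity

$$\operatorname{gap}(x^*)=k(x^*)-\varphi^*(x^*)\in[0,+\infty]$$

is the duality gap of the problem of minimizing $\varphi-x^*$. We call $x^*\in\operatorname{dom}\varphi^*$ *regular* if $\Phi^*(x^*,y^*)=\varphi^*(x^*)$ for some $y^*$.

We write $(\mathrm{VI})_\varepsilon\Rightarrow(\mathrm{DVI})_\eta$ when solvability of the first problem implies solvability of the second.

**Lemma 2.1.** *Let $\Phi$ be a perturbation function.*

*(i) Exact duality holds if and only if every element of $\operatorname{Im}\partial\varphi$ is regular.*

*(ii) One has $(\mathrm{VI})_\varepsilon\Rightarrow(\mathrm{DVI})_\eta$ for all $F$ and all $\eta>\varepsilon\ge0$ if and only if the gap vanishes on $\operatorname{dom}\varphi^*$.*

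*(iii) Let $W\subseteq-\operatorname{dom}\varphi^*$. One has $(\mathrm{VI})_\varepsilon\Rightarrow(\mathrm{DVI})_\varepsilon$ for all $\varepsilon\ge0$ and all $F$ with values in $W$ if and only if every element of $-W$ is regular.*

*Proof.* The problem $(\mathrm{VI})_\varepsilon$ is solvable precisely when there are $x$ and $x^*\in-F(x)$ with

$$\varphi(x)+\varphi^*(x^*)-\langle x^*,x\rangle\le\varepsilon. \tag{1}$$

By the Fenchel–Moreau theorem, $\varphi(x)=\sup_{x^*,y^*}\{\langle x^*,x\rangle-\Phi^*(x^*,y^*)\}$. So $(\mathrm{DVI})_\eta$ is solvable precisely when there are $x$, $x^*\in-F(x)$ and $y^*$ with

$$\varphi(x)+\Phi^*(x^*,y^*)-\langle x^*,x\rangle\le\eta. \tag{2}$$

Comparing (1) with (2) gives the three "if" statements.

For the converses, take $x\in\operatorname{dom}\varphi$ and $x^*\in\operatorname{dom}\varphi^*$, choosing a subgradient pair in case (i) and $x^*\in-W$ in case (iii). Apply the hypothesis to the operator with graph $\{(x,-x^*)\}$, with $\varepsilon$ equal to the left side of (1). ∎

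Thus exact duality is the formula $\partial\varphi(x)=\operatorname{pr}_{X^*}\partial\Phi(x,0)$ for all $x\in X$.

## 3. The range of the subdifferential in spaces without $c_0$

**Theorem 3.1.** *Suppose that $X$ contains no copy of $c_0$. Let $\varphi$ be proper, convex and lower semicontinuous on $X$, and let $U\subseteq\operatorname{dom}\varphi^*$ be nonempty and open. If $K_1\subseteq K_2\subseteq\cdots$ are weak\* closed convex sets and*

$$U\cap\operatorname{Im}\partial\varphi\subseteq\bigcup_nK_n,$$

*then $U\subseteq\bigcup_n\operatorname{int}K_n$.*

The proof uses two lemmas. The first moves a subgradient pair almost along a prescribed direction, until the subgradient increases in that direction. The move need not be short. The second lemma produces a convergent path that nevertheless contains infinitely many completed moves.

**Lemma 3.2.** *Let $\varphi$ be proper, convex and lower semicontinuous, with $\varphi(0)=0$ and*

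$$\varphi\ge2r\|\cdot\|-rR \tag{3}$$

*for some $r,R>0$. Let $x^*\in\partial\varphi(x)$, $\beta>0$, $\|x^*\|+2\beta\le r$, $0<\theta\le1/2$, and let $z\in X$ be a unit vector. Then there are $t\ge0$ and subgradient pairs $(x_s,x_s^*)$, $0\le s\le t$, such that*

$$\|x_s-x-sz\|\le8R\theta,\qquad\|x_s^*-x^*\|\le2\beta\qquad(0\le s\le t), \tag{4}$$

$$\langle x_t^*-x^*,z\rangle\ge\theta\beta/2. \tag{5}$$

*Proof.* If $(a,a^*)$ is a subgradient pair, then $\varphi(a)\le\langle a^*,a\rangle$. By (3),

$$\|a^*\|\le r\ \Longrightarrow\ \|a\|\le R. \tag{6}$$

Define

$$\psi(u)=\varphi(x+u)-\varphi(x)-\langle x^*,u\rangle,\qquad p(u)=\beta\min_{\tau\ge0}\big(\|u-\tau z\|-\theta\tau\big).$$

We have $\psi\ge0=\psi(0)$. The function $p$ is convex and $\beta$-Lipschitz, and

$$p(0)=0,\qquad p(u)\ge-\theta\beta\|u\|,\qquad p(u+z)\le p(u)-\theta\beta.$$

Hence every subgradient $u^*$ of $p$ satisfies $\|u^*\|\le\beta$ and $\langle u^*,z\rangle\le-\theta\beta$.

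By (3), $\psi+p$ is bounded below. Ekeland's principle gives a point $\bar u$ with $(\psi+p)(\bar u)\le0$ that minimizes $\psi+p+\frac{\theta\beta}2\|\cdot-\bar u\|$. The last two summands are continuous, so the sum rule gives $w^*\in\partial\psi(\bar u)$ with

$$\|w^*\|\le2\beta,\qquad\langle w^*,z\rangle\ge\theta\beta/2.$$

Applying (6) to $(x,x^*)$ and to $(x+\bar u,x^*+w^*)$, we get $\|\bar u\|\le2R$.

Let $t$ attain the minimum defining $p(\bar u)$. Then

$$\psi(\bar u)+\beta\|\bar u-tz\|\le\theta\beta t.$$

This gives $t-\|\bar u\|\le\theta t$, and so $t\le4R$. Consequently

$$\psi(\bar u)\le4R\theta\beta,\qquad\|\bar u-tz\|\le4R\theta.$$

Set $(x_t,x_t^*)=(x+\bar u,x^*+w^*)$. This pair satisfies (4) and (5).

For $0\le s<t$ put $u=(s/t)\bar u$. Then $\|u-sz\|\le4R\theta$, and convexity gives $\psi(u)\le4R\theta\beta$. The latter inequality says that $x^*\in\partial_{4R\theta\beta}\varphi(x+u)$. The Brøndsted–Rockafellar theorem, with $a=4R\theta$ and $b=\beta$, provides a pair satisfying (4). ∎

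A *word* is a finite sequence of vectors of $X$. We denote concatenation by juxtaposition, and the sum of the entries of a word $q$ by $\Sigma q$. A *tree* is a nonempty set of words that contains all initial segments of its members, including the empty word.

**Lemma 3.3.** *Suppose that $X$ contains no copy of $c_0$. Let $\mathcal T$ be a tree, some of whose members are marked, such that:*

*(T1) $M:=\sup_{q\in\mathcal T}\|\Sigma q\|<\infty$;*

*(T2) appending the zero vector to a member of $\mathcal T$ gives a member of $\mathcal T$;*

*(T3) for every nonempty finite set $Q\subseteq\mathcal T$ of words of equal length, there is $d\in X$ such that $qd\in\mathcal T$ for all $q\in Q$, and $qd$ is marked for at least one $q\in Q$.*

*Then there is a sequence $(d_n)$ such that $\sum_n d_n$ converges, all its initial segments belong to $\mathcal T$, and infinitely many of them are marked.*

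*Proof.* Call a word $w$ *admissible* for $Q$ if $qw\in\mathcal T$ for all $q\in Q$. Say that $q$ *scores on* $w$ if $qw'$ is marked for some nonempty initial segment $w'$ of $w$.

We construct finite sets $Q_j\subseteq\mathcal T$, each consisting of words of equal length. Let $Q_0$ contain only the empty word. Given $Q_j$, choose an admissible word $u_j$ for which the set

$$S_j=\{q\in Q_j:q\text{ scores on }u_j\}$$

has the largest possible cardinality. By (T3), $S_j\ne\emptyset$. Prolonging a word preserves all scores, so maximality gives

$$q\in Q_j\text{ scores on an admissible prolongation of }u_j\ \Longrightarrow\ q\in S_j. \tag{7}$$

Next put

$$\rho_j=\sup\{\|\Sigma w\|:u_jw\text{ is admissible for }Q_j\}\le2M.$$

Choose $v_j$ such that $u_jv_j$ is admissible and $\|\Sigma v_j\|\ge\rho_j/2$. Let $o_j$ be the word of zeros of the same length as $v_j$, and set

$$Q_{j+1}=\{qu_jw:\ q\in Q_j,\ w\in\{v_j,o_j\}\}.$$

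By (T2), $Q_{j+1}\subseteq\mathcal T$. The construction also shows that, for $l\ge j$,

$$u_jw_ju_{j+1}w_{j+1}\cdots u_lw_l\text{ is admissible for }Q_j\quad\text{whenever }w_i\in\{v_i,o_i\}. \tag{8}$$

For $I\subseteq\{0,\dots,l\}$, the vector $\sum_{j\in I}\Sigma v_j$ is the difference of the sums of two words of $Q_{l+1}$. Its norm is therefore at most $2M$. By (F1), $\Sigma v_j\to0$, and hence $\rho_j\to0$.

Suppose that $qu_jw_j\in S_{j+1}$, where $q\in Q_j$. Then $q$ scores on $u_jw_ju_{j+1}$, so $q\in S_j$ by (7) and (8). Thus every member of $S_{j+1}$ prolongs a member of $S_j$. These sets are finite and nonempty, so König's lemma gives words $q_j\in S_j$ with $q_{j+1}=q_ju_jw_j$ for all $j$, where $w_j\in\{v_j,o_j\}$.

These words are initial segments of a single sequence $(d_n)$. Since $q_j$ scores on $u_j$, the sequence has infinitely many marked initial segments. By (8), each initial segment prolonging $q_ju_j$ has the form $q_ju_jw$ with $u_jw$ admissible for $Q_j$. Its sum is within $\rho_j$ of $\Sigma(q_ju_j)$. The partial sums of $\sum_nd_n$ therefore form a Cauchy sequence. ∎

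Moving finitely many points by a common vector and then applying (F1) is an idea from Fonf's work [10]. The choice of $u_j$ leading to (7) is what places the marked words on a single branch.

*Proof of Theorem 3.1.* Steps 1–3 show that some $K_n$ has nonempty interior. Suppose that none does.

*Step 1: normalization.* Take a subgradient pair $(x_0,x_0^*)$ with $x_0^*\in U$. Replace $\varphi$ by $\varphi(x_0+\cdot)-\varphi(x_0)-x_0^*$, and translate $U$ and the sets $K_n$ by $-x_0^*$. Now $0\in U$, $\varphi(0)=0$ and $0\in\partial\varphi(0)$.

Choose $r,R>0$ such that $B(0,2r)\subseteq U$ and $\varphi^*\le rR$ on this ball. Then (3) holds. Define

$$\theta_n=2^{-n},\qquad\beta_1=r/4,\qquad\beta_{n+1}=\theta_n\beta_n/16,\qquad\gamma_n=\theta_n\beta_n/4.$$

These numbers satisfy

$$2\sum_{j\ge1}\beta_j\le r,\qquad2\sum_{j>n}\beta_j\le\gamma_n. \tag{9}$$

*Step 2: construction of a tree.* We define finite sets $\mathcal T_n$ of words of length $n$. Each $q\in\mathcal T_n$ carries a subgradient pair $(x_q,x_q^*)$ with $\|x_q^*\|\le2\sum_{j\le n}\beta_j$. The empty word carries $(0,0)$.

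Suppose that $\mathcal T_{n-1}$ has been defined and has $N$ members. Their functionals lie in $U\cap\operatorname{Im}\partial\varphi$, so they all belong to some $K_{m_n}$ with $m_n\ge n$. Let

$$b^*=\frac1N\sum_{q\in\mathcal T_{n-1}}x_q^*.$$

Since $K_{m_n}$ has empty interior, there is $u^*\notin K_{m_n}$ with $\|u^*-b^*\|<\gamma_n/N$. Weak\* separation gives a unit vector $z_n\in X$ such that

$$h_n:=\sup_{a^*\in K_{m_n}}\langle a^*,z_n\rangle<\langle u^*,z_n\rangle<\langle b^*,z_n\rangle+\gamma_n/N.$$

The $N$ numbers $h_n-\langle x_q^*,z_n\rangle$ are nonnegative and their sum is less than $\gamma_n$. Hence

$$\langle x_q^*,z_n\rangle>h_n-\gamma_n\qquad(q\in\mathcal T_{n-1}). \tag{10}$$

By (9), Lemma 3.2 applies to each $(x_q,x_q^*)$ with the data $\beta_n,\theta_n,z_n$. Let $t_q$ be the resulting number $t$. Define $\mathcal T_n$ to consist of the words $q\,(sz_n)$, where

$$q\in\mathcal T_{n-1},\qquad s\in\{0\}\cup\{t_{q'}:q'\in\mathcal T_{n-1}\},\qquad s\le t_q.$$

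Such a word carries the pair that Lemma 3.2 assigns to $(x_q,x_q^*)$ and $s$. We mark it when $s=t_q$.

The tree $\mathcal T=\bigcup_n\mathcal T_n$ satisfies (T2). It satisfies (T3) with $d=(\min_{q\in Q}t_q)z_n$ for $Q\subseteq\mathcal T_{n-1}$. By (4) and (6), we have $\|x_q-\Sigma q\|\le8R$ and $\|x_q\|\le R$, which gives (T1).

*Step 3: passage to the limit.* Let $(d_n)$ be given by Lemma 3.3, and let $(x_n,x_n^*)$ be the pair carried by its initial segment of length $n$. By (4),

$$\|x_n-x_{n-1}-d_n\|\le8R\theta_n,\qquad\|x_n^*-x_{n-1}^*\|\le2\beta_n.$$

Both $(x_n)$ and $(x_n^*)$ therefore converge in norm. Their limits form a subgradient pair $(x,x^*)$ with $\|x^*\|\le r$, so $x^*\in U\cap\operatorname{Im}\partial\varphi$.

If the segment of length $n$ is marked, then (10), (5) and (9) give

$$
\begin{aligned}
\langle x^*,z_n\rangle&=\langle x_{n-1}^*,z_n\rangle+\langle x_n^*-x_{n-1}^*,z_n\rangle+\langle x^*-x_n^*,z_n\rangle\\
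&>(h_n-\gamma_n)+2\gamma_n-\gamma_n=h_n.
\end{aligned}
$$

Thus $x^*\notin K_n$ for infinitely many $n$. As the sets increase, $x^*$ belongs to none of them. This is a contradiction.

*Step 4: conclusion.* We now know that some $K_m$ contains a ball $B(a^*,\rho)$ with $\rho>0$. Let $u^*\in U$, and choose $t>0$ with $u^*+t(u^*-a^*)\in U$. By density of $\operatorname{Im}\partial\varphi$, there are $n\ge m$ and $b^*\in K_n$ at distance less than $t\rho$ from this point. Then $u^*=(b^*+tc^*)/(1+t)$ for some $c^*$ with $\|c^*-a^*\|<\rho$. By convexity, $u^*\in\operatorname{int}K_n$. ∎

For indicator functions we obtain the following uniform boundedness principle. No symmetry or interiority assumption is made on $C$.

**Corollary 3.4.** *Suppose that $X$ contains no copy of $c_0$, and let $C\subseteq X$ be nonempty, bounded, closed and convex. If every functional that attains its supremum on $C$ is bounded above on a set $S\subseteq X$, then $S$ is bounded.*

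*Proof.* Apply Theorem 3.1 to $\varphi=\delta_C$, $U=X^*$ and $K_n=\{\sigma_S\le n\}$. Some $K_n$ is a neighbourhood of the origin. ∎

## 4. Duality for the general ε-variational inequality

We first show that a duality gap in the interior of $\operatorname{dom}\varphi^*$ is always detected by nearby problems that have exact solutions. Cofiniteness is not needed for this.

**Theorem 4.1.** *Suppose that $X$ contains no copy of $c_0$ and that $Y$ is metrizable. For every perturbation function $\Phi$ and every nonempty open set $U\subseteq\operatorname{dom}\varphi^*$,*

$$\sup_{x^*\in U}\operatorname{gap}(x^*)=\sup_{x^*\in U\cap\operatorname{Im}\partial\varphi}\operatorname{gap}(x^*).$$

*Proof.* We may assume that the right side is finite. Take a decreasing countable base of absolutely convex neighbourhoods of zero in $Y$. Their polars $P_n$ are weak\* compact convex sets that increase to $Y^*$. Put

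$$K_n=\{x^*:\Phi^*(x^*,y^*)\le n\text{ for some }y^*\in P_n\}.$$

These sets are convex and increase to $\operatorname{dom}k$. They are weak\* closed, because $\Phi^*$ is weak\* lower semicontinuous and $P_n$ is weak\* compact.

By assumption the $K_n$ cover $U\cap\operatorname{Im}\partial\varphi$. Theorem 3.1 shows that $k$ is locally bounded above on $U$. Since $k$ is convex and $k\ge\varphi^*$, it is finite and continuous on $U$. Hence the gap is continuous on $U$, and the assertion follows from the density of $U\cap\operatorname{Im}\partial\varphi$ in $U$. ∎

Let $\mathcal E(X)$ denote the class of perturbation functions on $X\times Y$ for which $\varphi$ is cofinite and exact duality holds. Here $Y$ ranges over all metrizable locally convex spaces. Cofiniteness holds, for example, if $\operatorname{dom}\varphi$ is bounded or if $\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

**Theorem 4.2.** *Let $X$ be a real Banach space.*

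*(a) $X$ contains no copy of $c_0$ if and only if every $\Phi\in\mathcal E(X)$ satisfies*

$$(\mathrm{VI})_\varepsilon\Rightarrow(\mathrm{DVI})_\eta\qquad\text{for all }F\text{ and all }\eta>\varepsilon\ge0.$$

*(b) $X$ has the RNP if and only if, for every $\Phi\in\mathcal E(X)$, there is a dense open set $W\subseteq X^*$ such that*

$$(\mathrm{VI})_\varepsilon\Rightarrow(\mathrm{DVI})_\varepsilon\qquad\text{for all }F\text{ with values in }W\text{ and all }\varepsilon\ge0.$$

*(c) $X$ is reflexive if and only if every $\Phi\in\mathcal E(X)$ satisfies*

$$(\mathrm{VI})_\varepsilon\Rightarrow(\mathrm{DVI})_\varepsilon\qquad\text{for all }F\text{ and all }\varepsilon\ge0.$$

*Each equivalence remains true if one considers only $Y=\mathbb R$ and indicator functions $\Phi$ with $\operatorname{dom}\varphi$ bounded.*

*Proof.* Let $\Phi\in\mathcal E(X)$. By Lemma 2.1(i), every element of $\operatorname{Im}\partial\varphi$ is regular.

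If $X$ contains no copy of $c_0$, Theorem 4.1 with $U=X^*$ shows that the gap vanishes identically. Lemma 2.1(ii) gives the implication in (a).

Suppose that $X$ has the RNP. With $P_n$ as above, the set of regular functionals is the union of the sets

$$M_n=\{x^*:\Phi^*(x^*,y^*)\le\varphi^*(x^*)\text{ for some }y^*\in P_n\}.$$

Each $M_n$ is norm closed, by continuity of $\varphi^*$, weak\* lower semicontinuity of $\Phi^*$ and weak\* compactness of $P_n$. Their union is residual by (F2). Baire's theorem shows that $\bigcup_n\operatorname{int}M_n$ is dense. Apply Lemma 2.1(iii) with $W=-\bigcup_n\operatorname{int}M_n$.

If $X$ is reflexive, each $\varphi-x^*$ is coercive and weakly lower semicontinuous, so it attains its minimum. Thus $\operatorname{Im}\partial\varphi=X^*$, and Lemma 2.1(iii) applies with $W=X^*$.

The three converses and the last assertion are proved by Examples 5.1, 5.3 and 5.4, respectively. ∎

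**Remark 4.3.** Cofiniteness cannot be omitted from (a) or (c), even for $X=Y=\mathbb R$. Define $\Phi$ through its conjugate: let $\Phi^*(a,b)=a\log a-a$ if $a>0$ and $b\ge1/a$, and $+\infty$ otherwise. Then $\varphi(x)=e^x$, and every element of $\operatorname{Im}\partial\varphi=(0,\infty)$ is regular. For $F\equiv0$, the problem $(\mathrm{VI})_\varepsilon$ is solvable for all $\varepsilon>0$, while no $(\mathrm{DVI})_\eta$ is solvable.

## 5. Necessity of the geometric conditions

In each example, $\Phi=\delta_G$ for a closed convex set $G\subseteq X\times\mathbb R$ whose section $E=\{x:(x,0)\in G\}$ is nonempty and bounded. Thus $\Phi^*=\sigma_G$ and $\varphi^*=\sigma_E$. The set $\operatorname{Im}\partial\varphi$ consists of the functionals that attain their supremum on $E$.

**Example 5.1 (spaces containing $c_0$).** Let $J:c_0\to X$ be an isomorphic embedding, and put

$$G=\{(J\xi,y):\ \xi\in c_0,\ y\ge0,\ |\xi_n|\le1+ny\text{ for all }n\}.$$

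Then $E$ is the image of the unit ball of $c_0$. Writing $a=J^*x^*\in\ell_1$, we have $\varphi^*(x^*)=\|a\|_1$ and

$$\Phi^*(x^*,\lambda)=\begin{cases}\|a\|_1&\text{if }\lambda+\sum_nn|a_n|\le0,\\+\infty&\text{otherwise.}\end{cases}$$

If $x^*$ attains its supremum on $E$, then $a$ is finitely supported, so $x^*$ is regular. Hence $\Phi\in\mathcal E(X)$.

By the Hahn–Banach theorem there is $x^*$ with $a_n=n^{-2}$. For the constant operator $F\equiv-x^*$, the problem $(\mathrm{VI})_\varepsilon$ is solvable for every $\varepsilon>0$. However, $(\mathrm{DVI})_\eta$ has no solution for any $\eta\ge0$.

The next lemma is a quantitative form of the Bourgain–Stegall argument on support functionals of nondentable sets; see [17].

**Lemma 5.2.** *Let $D$ be a nonempty subset of the unit ball of $X$, all of whose slices have diameter at least $3\tau>0$. Put $\kappa=\tau/32$. Let $A\subseteq D$ be nonempty and covered by $n$ closed balls of radius $\tau$. Then every closed ball of radius $\rho>0$ in $X^*$ contains a point where $\sigma_D-\sigma_A\ge\kappa^n\rho$.*

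*Proof.* First let $A\subseteq B(p,\tau)$, and consider a ball $B(u^*,\rho)$. Suppose that $\sigma_D-\sigma_A\le\tau\rho/8$ on $B(u^*,\rho/2)$. For $x\in D$ and $\|h^*\|=\rho/2$,

$$\langle u^*+h^*,x\rangle\le\sigma_A(u^*+h^*)+\frac{\tau\rho}8\le\sigma_D(u^*)+\langle h^*,p\rangle+\frac{5\tau\rho}8.$$

If $\langle u^*,x\rangle>\sigma_D(u^*)-\alpha$, it follows that $\|x-p\|\le5\tau/4+2\alpha/\rho$. For small $\alpha$ this gives a slice of diameter less than $3\tau$, which is impossible.

So $\sigma_D-\sigma_A>\tau\rho/8$ at some point of $B(u^*,\rho/2)$. This function is $2$-Lipschitz. It is therefore at least $\kappa\rho$ on a ball of radius $\kappa\rho$ contained in $B(u^*,\rho)$.

In general, $A$ is a union of at most $n$ nonempty sets $A_i$ of the kind just treated. Apply the preceding argument to them successively, shrinking the ball each time, and use $\sigma_A=\max_i\sigma_{A_i}$. ∎

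**Example 5.3 (spaces without the RNP).** By (F3), the unit ball of $X$ contains a nonempty separable closed convex set $D_0$ all of whose slices have diameter at least $6\tau>0$. Let $(p_n)$ be dense in $D_0$ and put $\kappa=\tau/32$. For $n\ge1$ define

$$N_n=\bigcup_{i\le n}B(p_i,\tau),\qquad A_n=D_{n-1}\cap N_n,\qquad\mu_n=2^{-n-1},$$

$$D_n=\operatorname{cl}\big((1-\mu_n)D_{n-1}+\mu_n\operatorname{conv}A_n\big).$$

Then $p_1\in A_n\subseteq D_n\subseteq D_{n-1}$, and

$$\sigma_{D_{n-1}}-\sigma_{D_n}=\mu_n(\sigma_{D_{n-1}}-\sigma_{A_n}). \tag{11}$$

Every slice of $D_n$ contains a translate of $1-\mu_n$ times a slice of $D_{n-1}$: fix a point of $A_n$ at which the slicing functional is nearly maximal. Since $\prod_n(1-\mu_n)\ge1/2$, all slices of all the sets $D_n$ have diameter at least $3\tau$.

Put $y_n=(\kappa/4)^n$, and let $G$ be the closed convex hull of $\bigcup_{n\ge0}(D_n\times\{y_n\})$. Then

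$$\sigma_G(x^*,-\lambda)=\sup_{n\ge0}\big(\sigma_{D_n}(x^*)-\lambda y_n\big). \tag{12}$$

Fix $x^*$ and $m$. Treating the terms with $n<m$ and $n\ge m$ separately, we obtain

$$\sigma_G(x^*,-\lambda)\le\sigma_{D_m}(x^*)\qquad\text{for all sufficiently large }\lambda. \tag{13}$$

It follows that $E\subseteq D_m$ for all $m$. Since $y_n\to0$, we conclude that $E=\bigcap_mD_m$.

*Exact duality holds.* Suppose that $x^*$ attains its supremum on $E$ at $x$. Some $N_m$ is a neighbourhood of $x$. For $n\ge m$ we have $D_n\cap N_m=D_{n-1}\cap N_m$, so $E\cap N_m=D_m\cap N_m$. Thus $x$ is a local maximizer of $x^*$ on the convex set $D_m$, and hence a global one. Therefore $\sigma_{D_m}(x^*)=\sigma_E(x^*)$, and $x^*$ is regular by (13).

*The regular functionals form a meagre set.* By (12), each regular functional belongs to one of the closed sets

$$Z_l=\{x^*:\sigma_{D_n}(x^*)-\sigma_E(x^*)\le l\,y_n\text{ for all }n\ge0\},\qquad l\in\mathbb N.$$

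Suppose that $Z_l$ contains a ball of radius $\rho>0$. Lemma 5.2, (11) and $E\subseteq D_n$ give

$$2^{-n-1}\kappa^n\rho\le l\,(\kappa/4)^{n-1}\qquad\text{for all }n\ge1.$$

This fails for large $n$. Hence every $Z_l$ is nowhere dense.

Thus $\Phi\in\mathcal E(X)$, but by Lemma 2.1(iii) no nonempty open set $W$ has the property in Theorem 4.2(b).

**Example 5.4 (nonreflexive spaces).** By (F4), there are a separable closed subspace $Z\subseteq X$ and a functional $x_0^*\in X^*$ that does not attain its supremum on the unit ball $D$ of $Z$. Let $T:\ell_2\to X$ be a compact operator whose range is dense in $Z$. Let $B$ be the unit ball of $\ell_2$, and put $\xi_0=T^*x_0^*/\|T^*x_0^*\|$. Define

$$L=\operatorname{conv}\Big((B\times\{0\})\cup\{((1+t)\xi_0,t^2):0\le t\le1\}\Big),$$

$$G=\{(d+T\xi,y):d\in D,\ (\xi,y)\in L\}.$$

The set $L$ is the convex hull of two weakly compact convex sets, so it is weakly compact. Hence $G$ is closed. The section of $L$ at $y=0$ is $B$, so $E=D+T(B)$. With $a=T^*x^*$, we have

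$$\varphi^*(x^*)=\sigma_D(x^*)+\|a\|,$$

$$\Phi^*(x^*,\lambda)=\sigma_D(x^*)+\max\Big\{\|a\|,\ \max_{0\le t\le1}\big((1+t)\langle a,\xi_0\rangle+\lambda t^2\big)\Big\}.$$

If $a=0$ or $\langle a,\xi_0\rangle<\|a\|$, these expressions agree for sufficiently negative $\lambda$. If $a$ is a positive multiple of $\xi_0$, small $t>0$ shows that they differ for every $\lambda$.

So $x^*$ fails to be regular exactly when $x^*|_Z$ is a positive multiple of $x_0^*|_Z$. Such a functional does not attain its supremum on $D$, and hence not on $E$. Therefore $\Phi\in\mathcal E(X)$. Since $x_0^*$ is not regular, Lemma 2.1(iii) shows that the implication in Theorem 4.2(c) fails.

## 6. Particular cases

### 6.1. Composition with a linear operator

Let $f$ be proper, convex and lower semicontinuous on $Y$. Let $A:X\to Y$ be linear and continuous, with $f\circ A$ proper. For $\Phi(x,y)=f(Ax+y)$, the conjugate $\Phi^*(x^*,y^*)$ equals $f^*(y^*)$ if $A^*y^*=x^*$, and $+\infty$ otherwise. This gives the pair of variational inequalities of [2].

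**Corollary 6.1.** *Suppose that $X$ contains no copy of $c_0$, $Y$ is metrizable and $f\circ A$ is cofinite. If $\partial(f\circ A)(x)=A^*\partial f(Ax)$ for all $x$, then*

$$\partial_\varepsilon(f\circ A)(x)=\bigcap_{\eta>\varepsilon}A^*\partial_\eta f(Ax)\qquad(x\in X,\ \varepsilon\ge0).$$

*Proof.* Theorem 4.1 gives $(f\circ A)^*(x^*)=\inf\{f^*(y^*):A^*y^*=x^*\}$ for all $x^*$. Substitute this into the definition of the ε-subdifferential. ∎

No closure is needed on the right side.

### 6.2. The sum of two functions

Consider all pairs $f,g$ of proper, convex, lower semicontinuous functions on $X$ such that $f+g$ is proper and cofinite and $\partial(f+g)=\partial f+\partial g$.

**Corollary 6.2.** *The formula*

$$(f+g)^*(x^*)=\inf_{y^*\in X^*}\{f^*(x^*-y^*)+g^*(y^*)\}$$

*holds on $X^*$ for every such pair if and only if $X$ contains no copy of $c_0$. It holds with attainment on a dense open set for every such pair if and only if $X$ has the RNP. It holds with attainment on all of $X^*$ for every such pair if and only if $X$ is reflexive.*

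*Proof.* For $\Phi(x,y)=f(x)+g(x+y)$, the right side is $k(x^*)$ and the sum rule is exact duality. Sufficiency follows from Theorem 4.2 and Lemma 2.1.

For necessity, identify $X$ isomorphically with $H\times\mathbb R$, where $H$ is a closed hyperplane. If $X$ fails one of the three properties, so does $H$. Let $G\subseteq H\times\mathbb R$ be the corresponding set from Section 5, and put $f=\delta_G$ and $g=\delta_{H\times\{0\}}$. Exact duality for $\delta_G$ is the sum rule for $f,g$. At $(x^*,\mu)\in H^*\times\mathbb R$, the two sides of the formula are $\sigma_E(x^*)$ and $\inf_\lambda\sigma_G(x^*,\lambda)$. The examples therefore give the required failures. ∎

### 6.3. Countably many inequality constraints

Let $f$ be proper, convex and lower semicontinuous on $X$, and let $g_i:X\to\mathbb R$, $i\in\mathbb N$, be continuous and convex. Put

$$C=\{x:g_i(x)\le0\text{ for all }i\}.$$

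Let $\Lambda$ denote the set of finitely supported nonnegative sequences.

**Corollary 6.3.** *Suppose that $X$ contains no copy of $c_0$ and that $C\cap\operatorname{dom}f$ is nonempty and bounded. If*

$$\inf_C(f-x^*)=\sup_{\lambda\in\Lambda}\ \inf_X\Big(f-x^*+\sum_i\lambda_ig_i\Big)$$

*for every $x^*$ for which the infimum on the left is attained, then this equality holds for every $x^*\in X^*$.*

*Proof.* Take $Y=\mathbb R^{\mathbb N}$. Set $\Phi(x,y)=f(x)$ if $g_i(x)\le y_i$ for all $i$, and $+\infty$ otherwise. The two sides are $-\varphi^*(x^*)$ and $-k(x^*)$. Apply Theorem 4.1 with $U=X^*$. ∎

In particular, under these assumptions, if the Karush–Kuhn–Tucker conditions hold at all minimizers of all linear perturbations, then no linear perturbation has a duality gap, whether or not it has a minimizer.

## 7. Concluding remarks

For cofinite problems on a Banach space without $c_0$, with a metrizable perturbation space, exact duality is enough for ε-duality up to an arbitrarily small increase of the tolerance. In this setting, the regularity conditions of [3] add only the preservation of the same ε.

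Metrizability of $Y$ was used only to cover $Y^*$ by an increasing sequence of weak\* compact convex sets. We have not determined whether Theorem 4.2(a) holds for arbitrary locally convex perturbation spaces.
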